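# Robust Domain Transfer via Jacobian Sparsity Needs Exponentially Many Alignments

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain transfer (DT) is ill-posed, since measure-preserving automorphisms (MPAs) change correspondences without changing distributions. Shrestha et al. (2026) address this by minimizing expected Jacobian sparsity with a single paired anchor. Their guarantee concerns exact minimizers. We determine how far it can extend to approximate ones.

In dimension $D$, we show that any incorrect transport can be made to fit $e^{\Omega(D)}$ random anchors by altering it on a set of probability $e^{-\Omega(D)}$. The alteration preserves the distributions exactly and is nearly isometric in Gaussian coordinates. For a Gaussian source and a permutation ground truth, we also find the exact trade-off. With $n\gg\log D$ anchors, tolerance $\varepsilon$ and bi-Lipschitz constant $e^\eta$, the worst translation error is asymptotically
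$$2\sin\Big(\tfrac12\min\Big\{\eta\log\frac{D}{\log(n/\varepsilon)},\ \pi\Big\}\Big).$$
In the same setting, measuring sparsity along segments makes one anchor sufficient at inverse-polynomial tolerance.

## 1 Introduction

DT seeks a content-preserving map between two distributions from mostly unpaired samples. Distribution matching alone does not determine this map, because composing it with an MPA of the source gives another solution (Moriakov et al., 2020; Shrestha & Fu, 2024).

### 1.1 Anchors and Approximate Optimality

Shrestha et al. (2026) remove the ambiguity in two stages. Jacobian sparsity, following Zheng et al. (2022), leaves finitely many candidate transports. One random aligned pair then selects among them. Their harder image experiment uses ten anchors. They attribute this partly to inexact optimization and suggest that a few additional anchors compensate for it.

How many anchors would a guarantee under inexact optimization require? The difficulty is that the sparsity objective averages over the source, whereas the anchors constrain individual points. A map may follow a wrong candidate on nearly all of the source and bend toward the correct answers near the anchors. One might expect a Lipschitz bound to prevent this. We show that in high dimension it does not.

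### 1.2 Contributions

*(i) An Exponential Lower Bound.* For any source that is a smooth reparametrization of a Gaussian, every wrong candidate survives exponentially many anchors, at exponentially small cost in the objective (Theorem 3.2 and Corollary 3.3).

*(ii) The Exact Trade-off.* For a Gaussian source and a signed permutation, we prove a matching upper bound, including the constant (Theorem 3.4). With polynomially many anchors and inverse-polynomial tolerance, vanishing error requires a bi-Lipschitz constant of $1+o(1/\log D)$.

*(iii) A Criterion That Avoids the Barrier.* For coordinate-wise ground truths, measuring sparsity along segments restores robustness with one anchor and no Lipschitz bound (Proposition 4.1).

**Notation.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The norms $\|\cdot\|_a$ are entry-wise, with $\|\cdot\|_0$ counting nonzeros. The Jacobian of $g$ is $J_g$. The symbol $\gamma$ denotes $\mathcal N(0,I_D)$ and its density. Logarithms are natural.

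## 2 Background

### 2.1 The Anchored Criterion

Let $x\sim p_x$ and $y=g^\star(x)$, where $g^\star:\mathcal X\to\mathcal Y$ is a smooth diffeomorphism between open subsets of $\mathbb R^D$. The anchors are $(x^\ell,y^\ell)$, $\ell\in[n]$, with $x^\ell$ i.i.d. from $p_x$ and $y^\ell=g^\star(x^\ell)$.

A *transport* is a smooth diffeomorphism $g:\mathcal X\to\mathcal Y$ with $g_\#p_x=p_y$. It is *feasible* if $g(x^\ell)=y^\ell$ for all $\ell$. By an MPA we mean a transport from a distribution to itself. Shrestha et al. (2026) minimize
$$R_a(g)=\mathbb E\|J_g(x)\|_a$$
over feasible maps. Their theory uses $a=0$, and their implementation is based on $a=1$. We measure translation error by
$$\mathrm{TE}(g)=\big(\mathbb E|g(x)-g^\star(x)|^2/D\big)^{1/2}.$$
The *distortion* $\operatorname{dist}(g)$ is the least $\eta$ such that
$$e^{-\eta}|x-x'|\le|g(x)-g(x')|\le e^{\eta}|x-x'|\quad\text{for all }x,x'.$$
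It is subadditive under composition.

### 2.2 Prior Art: Interpolation and Robustness

Volume-preserving diffeomorphisms can interpolate any finite set of point pairs (Boothby, 1969), but this gives no control of distortion. Sums of bump functions fit exponentially many random points with a bounded Lipschitz constant (see Bubeck & Sellke, 2021). Dymond & Kaluža (2025) swap many pairs by a bi-Lipschitz map supported in disjoint tubes. Neither construction is designed to preserve the data distribution. Damelin & Fefferman (2014) interpolate nearly congruent finite sets by near-isometries, with constants depending on the dimension and the number of points.

On the positive side, Buchholz & Schölkopf (2024) prove robust identifiability for nearly isometric mixing functions, with dimension-dependent constants. Our question turns on the dependence on dimension. It requires exact measure preservation, small distortion and exponentially many constraints at once.

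### 2.3 Spirals and DT

Rotating a plane by a radius-dependent angle preserves a Gaussian (Hyvärinen & Pajunen, 1999). If the angle varies slowly with the logarithm of the radius, the distortion is small. Such spirals go back to John (1961) and are extremal for rotation in the plane (Gutlyanskii & Martio, 2001).

An anchor has norm about $\sqrt D$, while a typical sample has a projection of size $O(1)$ on a fixed plane through that anchor. A spiral can use the scales in between to move the anchor while leaving typical samples fixed. The main task is to superpose exponentially many overlapping spirals without adding up their distortions.

## 3 Limits of Anchored DT

### 3.1 Fitting Anchors with a Wrong Transport

**Assumption 3.1 (Gaussian coordinates).** There is a smooth diffeomorphism $T:\mathbb R^D\to\mathcal X$ with $T_\#\gamma=p_x$.

This covers nondegenerate Gaussians, independent coordinates with smooth positive densities on intervals, and sources generated by smooth normalizing flows.

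**Theorem 3.2.** There are universal constants $c,C>0$ with the following property. Suppose Assumption 3.1 holds, let $0<\eta\le1$, and let
$$n\le N:=\exp\big(c\,e^{-C/\eta}D\big).$$
Fix any transport $g_0$. With probability at least $1-C/N$ over the anchors, there is an MPA $m$ of $\gamma$ with $\operatorname{dist}(m)\le\eta$ such that
$$\widehat g=g_0\circ T\circ m\circ T^{-1}$$
is feasible and equals $g_0$ on an open set of probability at least $1-C/N$.

The proof is in Appendix A. Note that $\operatorname{dist}(\widehat g)\le\operatorname{dist}(g_0)+2\operatorname{dist}(T)+\eta$.

In Shrestha et al. (2026), the anchor serves to exclude the maps $g^\star\circ h$, where the MPA $h$ permutes the coordinates and transforms each separately. All of these maps reappear among the approximate solutions.

**Corollary 3.3.** Take $g_0=g^\star\circ h$ for any such $h$. Then the map $\widehat g$ in Theorem 3.2 satisfies
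$$R_0(\widehat g)\le R_0(g^\star)+CD^2/N.$$

*Proof.* Multiplication by $J_h$ permutes and rescales columns, and $h$ preserves $p_x$. Hence $R_0(g_0)=R_0(g^\star)$. The Jacobians of $\widehat g$ and $g_0$ agree outside a set of probability $C/N$. ∎

Thus, whenever anchors are needed to exclude such a candidate, excluding it at tolerance $\varepsilon$ requires $n/\varepsilon\ge e^{\Omega(D)}$. This does not contradict a theorem about exact minimizers. It limits any stable version of that theorem.

The obstruction is not specific to $R_0$. Any penalty $\mathbb E\,W(x,g(x),J_g(x))$ with $0\le W\le B$ differs by at most $CB/N$ between $\widehat g$ and $g_0$.

It also affects exact optimization on finite samples. With probability at least $1-C(M+1)/N$, the two maps agree near each of $M$ fresh source samples. If $\|J_{g^\star}\|_0$ is a.e. constant, the map in Corollary 3.3 then ties exactly with $g^\star$ in the empirical sparsity objective.

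### 3.2 The Exact Trade-off

Now let $p_x=p_y=\gamma$ and let $g^\star$ be a signed permutation matrix, such as a $90^\circ$ rotation of an image's pixels. This map is structurally sparse and isometric. It attains the minimum value $D$ of both $R_0$ and $R_1$ (see Appendix B.2). Fix $a\in\{0,1\}$ and define
$$\mathrm{Err}(n,\varepsilon,\eta)=\sup\{\mathrm{TE}(g):\ g\text{ feasible},\ \operatorname{dist}(g)\le\eta,\ R_a(g)\le D+\varepsilon\}.$$
Every transport has $\mathrm{TE}\le2$. Returning an independent target sample would give error $\sqrt2$.

**Theorem 3.4.** Let $D\to\infty$, with $n/\log D\to\infty$, $0<\varepsilon\to0$ and $H:=\log(n/\varepsilon)=o(D)$. If $\eta\log(D/H)\to\theta\in[0,\infty]$, then
$$\mathrm{Err}(n,\varepsilon,\eta)\longrightarrow2\sin\big(\min\{\theta,\pi\}/2\big)\quad\text{in probability.}$$

Removing anchors can only increase the error, so the lower bound also applies to a single anchor. Three cases illustrate the theorem.

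- For any fixed $\eta>0$, the error tends to its largest possible value, $2$.
- If $n/\varepsilon\le\exp(D^{o(1)})$, then $\theta=\lim\eta\log D$. Within this range, adding anchors has no effect on the limit.
- If $\eta=\pi/\log D$, $\varepsilon=1/D$ and $n=\lceil\exp(D^\beta)\rceil$ with $0<\beta<1$, the error tends to $2\cos(\pi\beta/2)$.

Appendix B gives the full proof, which has three parts.

*Step 1: Superposed spirals attain the bound.* We flip a fraction of the coordinates and rotate each anchor back to its correct image. The spirals active at any one point lie in almost orthogonal planes, so together they have essentially the distortion of one.

*Step 2: The objective controls short chords.* Points displaced by about $\sqrt H$ toward the anchors still have enough mass to affect the objective. On that scale, every near-minimizer behaves like one sparse linear map.

*Step 3: Distortion controls the remaining scales.* Between lengths $\sqrt H$ and $\sqrt D$, a chord can turn by at most $\theta+o(1)$. The anchors therefore force the sparse map to lie within this angle of the truth.

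## 4 A Segment-Based Criterion

The construction hides its bending between the anchors and the bulk of the data. This suggests measuring sparsity there. For convex $\mathcal X$, one anchor, and independent $x,x'\sim p_x$, define
$$R_{\rm seg}(g)=\mathbb E\max_{w\in[x^1,x]}\|J_g(w)\|_0+\mathbb E\max_{w\in[x,x']}\|J_g(w)\|_0\ \ge 2D.$$
Let $F_j$ and $G_i$ be the marginal distribution functions of $x_j$ and $y_i$. Let $\Delta$ be the smallest gap among the $2D$ numbers $F_j(x^1_j)$ and $1-F_j(x_j^1)$.

**Proposition 4.1.** Suppose $p_x$ has a density on a convex open set, and each output of $g^\star$ depends on one input. If $g$ is feasible and $R_{\rm seg}(g)\le2D+\varepsilon$ with $\varepsilon<\Delta$, then
$$\mathbb E\max_i\big|G_i(g_i(x))-G_i(g_i^\star(x))\big|\le\varepsilon.$$
For independent source coordinates, $\Pr(\Delta\le\varepsilon)\le2D^2\varepsilon$.

The proof is in Appendix C. In the setting of Theorem 3.4, one anchor and tolerance $o(D^{-2})$ now recover the quantiles of all outputs, without any bound on distortion.

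## 5 Conclusion

An anchor that separates exact minimizers need not separate approximate ones. For expected Jacobian sparsity, robust separation requires exponentially many anchors or exponentially accurate optimization, even among maps of small fixed distortion. In the Gaussian permutation model, superposed logarithmic spirals attain the worst case asymptotically.

**Limitations.** The lower bounds concern the criterion. They do not apply to every estimator, and they do not show that a particular training algorithm finds the bad solutions. The exact law is asymptotic and is proved only for Gaussian sources and signed permutations. Proposition 4.1 is a population statement for coordinate-wise maps.

## Appendix A. Proof of Theorem 3.2

We use three lemmas, proved in Appendix A.1. Throughout, $D\ge3$.

**Lemma A.1 (Superposed spirals).** Let $0<\delta\le1/4$ and $\Lambda\ge1$. Let $\Pi_1,\dots,\Pi_n$ be orthogonal projectors onto two-dimensional subspaces such that
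$$\|\Pi_j\Pi_\ell\|\le\delta\ \ (j\ne\ell),\qquad \Big\|\sum_{\ell\in I}\Pi_\ell\Big\|\le\Lambda\ \text{ whenever }|I|\le\Lambda/\delta^2+1.$$
Let $a_\ell,b_\ell$ lie in the $\ell$th plane, with $|a_\ell|=|b_\ell|\ge1$ and angle at most $\alpha$. Then there is an MPA $m$ of $\gamma$ with $m(a_\ell)=b_\ell$ for all $\ell$ and
$$\operatorname{dist}(m)\le\frac{\Lambda\alpha}{2\log(1/(2\delta))}.$$
It is the identity outside a closed set of $\gamma$-measure at most $ne^{-\delta^2(D-2)/2}$.

**Lemma A.2 (Radial correction).** Let $\delta\le1/4$. Let $u_1,\dots,u_n$ be unit vectors at pairwise distance greater than $1$, and let $s_\ell,s_\ell'$ be within $\delta\sqrt D$ of $\sqrt D$. There is an MPA of $\gamma$ with distortion $O(\delta)$ that sends each $s_\ell u_\ell$ to $s'_\ell u_\ell$. It is the identity outside a closed set of $\gamma$-measure at most $ne^{-D/8}$.

**Lemma A.3 (Random directions).** Let $u_1,\dots,u_n$ be independent uniform unit vectors in $\mathbb R^d$. Then $\Pr(|\langle u_1,u_2\rangle|>s)\le2e^{-ds^2/2}$. Moreover, let $0<\tau\le1$ and let $k$ be a positive integer with $k\log(2n)\le\tau^2d/1600$. With probability at least $1-e^{-\tau^2d/1600}$,
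$$\Big\|\sum_{\ell\in I}u_\ell u_\ell^\top\Big\|\le1+\tau\quad\text{for all }|I|\le k.\tag{1}$$

*Proof of Theorem 3.2.* Set $c=1/20000$ and $\delta=e^{-C/(2\eta)}$, where $C$ is a large constant. Then $N=e^{c\delta^2D}$. We may assume $N>C$, so that $\delta^2D\ge1/c$.

Put $z_\ell=T^{-1}(x^\ell)$ and $z'_\ell=T^{-1}(g_0^{-1}(y^\ell))$. Each of the two sequences is i.i.d. with law $\gamma$. We need $m(z_\ell)=z'_\ell$. Let $u_\ell,u_\ell'$ be the directions of $z_\ell,z'_\ell$, and draw independent auxiliary uniform unit vectors $w_\ell$. Consider the following conditions.

1. All $|z_\ell|$ and $|z'_\ell|$ are within $\delta\sqrt D$ of $\sqrt D$.
2. Distinct members of the list $(u_1,\dots,u_n,w_1,\dots,w_n)$ have inner products at most $\delta/4$ in absolute value. The same holds with $u'$ in place of $u$.
3. Each of the families $u,u',w$ satisfies (1) with $\tau=1$ and $k=\lfloor5/\delta^2\rfloor+1$.

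Here $k\log(2n)\le12cD\le D/1600$. By Gaussian norm concentration and Lemma A.3, the conditions fail with probability at most
$$4ne^{-\delta^2D/8}+8n^2e^{-\delta^2D/32}+3e^{-D/1600}\le15/N.$$

Suppose they hold, and let $\Pi_\ell$ project onto $\operatorname{span}(u_\ell,w_\ell)$. The Gram matrix of this pair is at least $(1-\delta/4)I$. Hence
$$\Pi_\ell\preceq\frac{u_\ell u_\ell^\top+w_\ell w_\ell^\top}{1-\delta/4},\qquad\|\Pi_j\Pi_\ell\|\le\frac{\delta/2}{1-\delta/4}\le\delta.$$
Lemma A.1 with $\Lambda=5$ and $\alpha=\pi$ gives $m_1$ sending $z_\ell$ to $|z_\ell|w_\ell$. In the same way we obtain $m_2$ sending $|z_\ell|w_\ell$ to $|z_\ell|u'_\ell$. Lemma A.2 gives $m_3$ sending $|z_\ell|u'_\ell$ to $z'_\ell$.

For large $C$, the map $m=m_3\circ m_2\circ m_1$ has distortion at most $5\pi/\log(1/(2\delta))+O(\delta)\le\eta$. It is the identity outside a closed set of measure at most $2ne^{-\delta^2(D-2)/2}+ne^{-D/8}\le3/N$. ∎

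### A.1 Proofs of Lemmas

Suppose a smooth complete vector field $v$ satisfies $\operatorname{div}(\gamma v)=0$ and $|\langle\xi,J_v\xi\rangle|\le\kappa|\xi|^2$ everywhere. Its time-one map preserves $\gamma$. This map has distortion at most $\kappa$, because the logarithm of the distance between two trajectories changes at rate at most $\kappa$.

*Proof of Lemma A.1.* Let $\Omega_\ell$ rotate the $\ell$th plane by $90^\circ$ and vanish on its orthogonal complement. Choose $|\alpha_\ell|\le\alpha$ with $e^{\alpha_\ell\Omega_\ell}a_\ell=b_\ell$. Choose a smooth $\chi$ that is $0$ on $(-\infty,\log\delta]$ and $1$ on $[-\frac12\log2,\infty)$, with $0\le\chi'\le1/\log(1/(2\delta))$. Define
$$q_\ell(x)=\frac{|\Pi_\ell x|}{\sqrt{1+|x|^2}},\qquad v(x)=\sum_\ell\alpha_\ell\,\chi(\log q_\ell(x))\,\Omega_\ell x.$$

Each summand is smooth and tangent to spheres centered at the origin. It is divergence-free because $q_\ell$ is invariant under $e^{t\Omega_\ell}$. Thus $v$ is complete and $\operatorname{div}(\gamma v)=0$. Let $m$ be its time-one map.

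On the circle through $a_\ell$ in the $\ell$th plane, $q_\ell\ge1/\sqrt2$ and $q_j\le\delta$ for $j\neq\ell$. So $v(x)=\alpha_\ell\Omega_\ell x$ there, and $m(a_\ell)=b_\ell$.

The field vanishes outside $\bigcup_\ell\{|\Pi_\ell x|\ge\delta|x|\}$. Under $\gamma$, the ratio $|\Pi_\ell x|^2/|x|^2$ has law $\mathrm{Beta}(1,(D-2)/2)$. Each set in the union therefore has measure $(1-\delta^2)^{(D-2)/2}$.

It remains to bound the distortion. Fix $x$ and let $I=\{\ell:q_\ell(x)>\delta\}$. Then $|I|<\Lambda/\delta^2$. Otherwise, summing over a subset of size $\lceil\Lambda/\delta^2\rceil$ would give $\Lambda<\sum q_\ell^2\le\Lambda$.

For a vector $\xi$, put $\xi'=\xi-x\langle x,\xi\rangle/(1+|x|^2)$. Then $|\xi'|\le|\xi|$, and for $\ell\in I$,
$$\langle\nabla\log q_\ell,\xi\rangle=\frac{\langle\Pi_\ell x,\xi'\rangle}{|\Pi_\ell x|^2},\qquad\langle\Omega_\ell x,\xi\rangle=\langle\Omega_\ell x,\xi'\rangle.$$
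The vectors $\Pi_\ell x$ and $\Omega_\ell x$ are orthogonal, have equal length and span the plane. The product of the two displayed quantities is therefore at most $|\Pi_\ell\xi'|^2/2$ in absolute value. Since $\Omega_\ell$ is skew-symmetric,
$$|\langle\xi,J_v\xi\rangle|\le\frac{\alpha}{2\log(1/(2\delta))}\sum_{\ell\in I}|\Pi_\ell\xi'|^2\le\frac{\Lambda\alpha}{2\log(1/(2\delta))}|\xi|^2.\qquad∎$$

*Proof of Lemma A.2.* Fix $\ell$, put $u=u_\ell$ and $b=s'_\ell-s_\ell$, and write $x=su+x_\perp$ with $x_\perp\perp u$. Let $f(x)=f_0(|x/\sqrt D-u|^2)$, where $f_0$ is a fixed smooth function equal to $1$ on $[0,1/16]$ and $0$ on $[1/4,\infty)$. Define $v$ by
$$\gamma v=\frac b{D-1}\big[u\operatorname{div}_{x_\perp}(\gamma fx_\perp)-x_\perp\,\partial_s(\gamma f)\big].$$
Mixed derivatives commute, so $\operatorname{div}(\gamma v)=0$. Explicitly,
$$v=\frac b{D-1}\Big[\big((D-1-|x_\perp|^2)f+\langle x_\perp,\nabla f\rangle\big)u+(sf-\partial_sf)x_\perp\Big].$$

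On the segment from $s_\ell u$ to $s'_\ell u$ we have $v=bu$, as required. On the support, $|x|\le2\sqrt D$, $|\nabla f|=O(D^{-1/2})$ and $\|\nabla^2f\|=O(D^{-1})$. Hence $\|J_v\|=O(|b|/\sqrt D)=O(\delta)$.

The support lies in the ball of radius $\sqrt D/2$ about $\sqrt Du$. This ball is contained in $\{s\ge\sqrt D/2\}$, which has measure at most $e^{-D/8}$. The balls for different $\ell$ are disjoint, so the time-one map of the sum of these fields has all the stated properties. ∎

*Proof of Lemma A.3.* The first claim is the spherical cap bound (Ball, 1997, Lemma 2.2).

For the second, we use Theorem II.13 of Davidson & Szarek (2001). For a standard Gaussian $d\times k$ matrix with $k\le d$, the singular-value events $s_{\max}>\sqrt d+\sqrt k+t$ and $s_{\min}<\sqrt d-\sqrt k-t$ each have probability at most $e^{-t^2/2}$.

We may assume $k\le n$. Realize the $u_\ell$ as normalized Gaussian vectors and take $t=\tau\sqrt d/20\ge\sqrt k$. Apply the upper bound to each set of $k$ vectors and the lower bound to each single vector. Except with probability $(2n)^ke^{-\tau^2d/800}\le e^{-\tau^2d/1600}$, the norm in (1) is at most $\big(\frac{1+\tau/10}{1-\tau/10}\big)^2\le1+\tau$. ∎

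## Appendix B. Proof of Theorem 3.4

Replacing $g$ by $(g^\star)^{-1}\circ g$ changes none of the quantities involved. We therefore take $g^\star=\mathrm{Id}$.

### B.1 Lower Bound

Suppose $\theta>0$. Fix $0<\alpha<\min\{\theta,\pi\}$ and $\tau\in(0,1]$ with $(1+\tau)\alpha<\theta$. Let $Q$ negate the first $r=\lfloor D\sin^2(\alpha/2)\rfloor$ coordinates, and put
$$\delta^2=(H/D)\log(D/H).$$
Since $H\to\infty$ and $H=o(D)$, we have $\delta\to0$ and $2\log(1/(2\delta))\sim\log(D/H)$. Also $\delta^2D/(H+\log D)\to\infty$, as one sees by treating $H\le\sqrt D$ and $H>\sqrt D$ separately.

Let $u_\ell$ and $w_\ell$ be the normalized projections of $x^\ell$ on the first $r$ and last $D-r$ coordinates. The range of $\Pi_\ell=u_\ell u_\ell^\top+w_\ell w_\ell^\top$ contains $x^\ell$ and $Qx^\ell$.

The two families lie in orthogonal subspaces of dimension $\Theta(D)$. We have $\delta^{-2}\log(2n)=o(D)$, so Lemma A.3 applies to each. With probability tending to one, the projectors satisfy the hypotheses of Lemma A.1 with $\Lambda=1+\tau$. Since $\log n=o(D)$, norm concentration also gives $|x^\ell|\ge1$ and $\angle(x^\ell,Qx^\ell)=\alpha+o(1)$, uniformly in $\ell$.

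Lemma A.1 yields $m$ with $m(x^\ell)=Qx^\ell$. The map $g=Q\circ m$ is feasible. For large $D$,
$$\operatorname{dist}(g)\le\frac{(1+\tau)\alpha+o(1)}{\log(D/H)}\le\eta.$$
The middle expression tends to zero, so $\|J_g\|_a\le D^2$ for both values of $a$. Thus
$$R_a(g)\le D+D^2ne^{-\delta^2(D-2)/2}\le D+\varepsilon.$$

Finally, $g=Q$ outside a set of measure $o(1)$, and $g(x)$ has law $\gamma$. By Cauchy–Schwarz on that set, $\mathrm{TE}(g)^2=4r/D+o(1)\to4\sin^2(\alpha/2)$. Now let $\alpha$ increase to $\min\{\theta,\pi\}$.

### B.2 Upper Bound

We need two facts about bijections $g$ of $\mathbb R^D$ with $\operatorname{dist}(g)\le\eta$, for small $\eta>0$. They are versions of the Mazur–Ulam theorem and of John's rotation estimate. We prove them in Appendix B.3 because the implied constants must be independent of $D$.

**Lemma B.1 (Approximate affinity).** For all $z,u,v$ and $s\in[0,1]$,
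$$g((1-s)u+sv)=(1-s)g(u)+sg(v)+O(\eta|u-v|),$$
$$g(z+u+v)-g(z+u)=g(z+v)-g(z)+O(\eta(|u|+|v|)).$$

**Lemma B.2 (Rotation of chords).** For $x\ne0$ and $0<\rho<1$, the angle between $g(z+\rho x)-g(z)$ and $g(z+x)-g(z)$ is at most
$$\Big(2+O\big(1/\log(1/\eta)\big)\Big)\,\eta\log(1/\rho)+O(\eta^{3/4}).$$

Since $\mathrm{TE}\le2$, we may suppose $\theta<\pi$. Then $\eta\to0$. Adding $1/D$ to $\eta$ if necessary, we may also suppose $\eta>0$.

**1. An event for the anchors.** Put $\rho^2=H/(4D)$. Given the anchors, independently draw $x$ uniformly from them, $z\sim\gamma$, and $t$ uniformly from $[0,\rho]$. Let $\mu$ be the law of
$$w=w(t)=tx+\sqrt{1-t^2}\,z.$$
With probability tending to one, the anchors satisfy
$$\max_\ell\big||x^\ell|^2/D-1\big|=o(1),\qquad\mathbb E\|x\|_4^4\le4D,\qquad\|\mathbb E\,xx^\top-I\|_\infty=o(1),\tag{2}$$
$$\int(d\mu/d\gamma)^2\,d\gamma\le\varepsilon^{-3/4}.\tag{3}$$
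The claims in (2) follow from norm concentration, the law of large numbers, and Bernstein's inequality with $n\gg\log D$, respectively.

For (3) we use a second-moment form of soft covering (cf. Wyner, 1975). Let $k_t(\xi,\cdot)$ be the density of $\mathcal N(t\xi,(1-t^2)I)$ relative to $\gamma$. For $\xi\sim\gamma$, Gaussian integration gives $\mathbb E\,k_t(\xi,\cdot)=1$ and $\mathbb E\int k_t^2\,d\gamma=(1-t^2)^{-D}$. By independence of the anchors and Jensen's inequality in $t$, the left side of (3) has mean at most
$$1+(1-\rho^2)^{-D}/n\le1+e^{H/2}/n\le2\varepsilon^{-1/2}.$$
Markov's inequality proves (3).

Fix anchors satisfying (2) and (3), and let $g$ be any map admitted in the definition of Err. All estimates below are uniform in $g$. Write $J=J_g$, with rows $J_i$.

**2. The Jacobian is usually nearly sparse.** Let
$$\mathcal G=\Big\{\xi:\ \sum_i\big(\|J_i(\xi)\|_1-|J_i(\xi)|\big)\le1\Big\}.$$
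We claim that $\gamma(\mathcal G^c)\le\varepsilon$. For $a=0$, invertibility gives $\|J\|_0\ge D$ everywhere and $\|J\|_0\ge D+1$ off $\mathcal G$, which proves the claim.

For $a=1$, Hadamard's inequality and the change-of-variables formula give
$$\sum_i|J_i(z)|\ge D+\sum_i\log|J_i(z)|\ge D+\log|\det J(z)|=D+\tfrac12\big(|g(z)|^2-|z|^2\big).$$
The right side has mean $D$, so the claim follows from Markov's inequality. These arguments also show that $R_a\ge D$ for every transport. By (3) and Cauchy–Schwarz, $\mu(\mathcal G^c)\le\varepsilon^{1/8}$.

Let $J^\circ$ retain one entry of largest magnitude in each row of $J$. For any vector $b$, the inequality $|b|^2\le\|b\|_\infty\|b\|_1$ implies $\|b\|_1-\|b\|_\infty\le2(\|b\|_1-|b|)$. Therefore
$$\|J-J^\circ\|_1\le2\quad\text{on }\mathcal G.\tag{4}$$

**3. The Jacobian is usually close to one matrix.** Let $f$ be smooth with distortion at most $\eta$, and put $A_f=\mathbb EJ_f(z)=\mathbb Ef(z)z^\top$. Expanding in Hermite polynomials and using $k\le2(k-1)$ for $k\ge2$ gives
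$$\mathbb E\|J_f-A_f\|_F^2\le2\big(\mathbb E\|J_f\|_F^2-\mathbb E|f-\mathbb Ef|^2\big)\le2(e^{2\eta}-e^{-2\eta})D.\tag{5}$$
The last step uses $\mathbb E|f-\mathbb Ef|^2=\frac12\mathbb E|f(z)-f(z')|^2$ for an independent copy $z'$.

Write $A=A_g$. Fix $x$ and $t$, and take $f(z)=g(tx+\sigma z)/\sigma$ with $\sigma=\sqrt{1-t^2}$. By Lemma B.1, $f(z)-g(z)$ is a constant plus $O(\eta(|x|+|z|))$. Bessel's inequality gives $\|A_f-A\|_F^2=O(\eta^2D)$. Since $J_f(z)=J(w)$, inequality (5) yields
$$\mathbb E\|J(w)-A\|_F^2=O(\eta D).$$

By (5) for $g$, there is $z_0\in\mathcal G$ with $\|J(z_0)-A\|_F^2=O(\eta D)$. Put $P=J(z_0)^\circ$. Using (4),
$$\|P\|=O(1),\qquad\|P\|_1=O(D),\qquad\|P-A\|_F^2=o(D).\tag{6}$$

For $w\in\mathcal G$, the matrix $B=J(w)^\circ-P$ has at most two nonzeros per row, and its column norms $b_j$ are $O(1)$. Hence
$$|Bx|^2\le2\sum_jb_j^2x_j^2=O\big(\|B\|_F\,\|x\|_4^2\big).$$
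We have $\mathbb E[\|B\|_F^2;\,w\in\mathcal G]=o(D)$. By (2) and Cauchy–Schwarz, $\mathbb E[|Bx|^2;\,w\in\mathcal G]=o(D)$.

On $\mathcal G$, (4) also gives $|(J-J^\circ)x|^2\le4\|x\|_4^2$, which has mean $O(\sqrt D)$. Off $\mathcal G$, we use $|(J-P)x|^2=O(D)$ and $\mu(\mathcal G^c)\le\varepsilon^{1/8}$. Altogether,
$$\mathbb E|J(w)x-Px|^2=o(D).\tag{7}$$

**4. Comparing two chords.** Define $c_s=(g(z+sx)-g(z))/s$. We have $w(0)=z$, $w'(t)=x+O(\rho|z|)$ and $w(\rho)=z+\rho x+O(\rho^2|z|)$. Thus
$$c_\rho=\frac1\rho\int_0^\rho J(w(t))x\,dt+O(\rho|z|),$$
and (7) gives $\mathbb E|c_\rho-Px|^2=o(D)$.

Since $\mathbb Eg(z)=0$, Lemma B.1 applied to the pair $\pm z$ gives $|g(0)|=O(\eta\sqrt D)$. The anchor constraint $g(x)=x$ and the second part of that lemma then give $\mathbb E|c_1-x|^2=o(D)$.

Both chords have length $(1+o(1))\sqrt D$. By Lemma B.2 their angle is at most $\theta+o(1)$. It follows that
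$$\mathbb E\langle Px,x\rangle=\mathbb E\langle c_\rho,c_1\rangle+o(D)\ge(\cos\theta-o(1))D.$$
By (2) and (6), the left side equals $\operatorname{tr}P+o(D)=\operatorname{tr}A+o(D)$. Finally, $g$ preserves $\gamma$, so
$$\mathrm{TE}(g)^2=2-2\operatorname{tr}A/D\le2-2\cos\theta+o(1)=4\sin^2(\theta/2)+o(1).\qquad∎$$

### B.3 Proofs of Lemmas

*Proof of Lemma B.1.* We quantify the reflection argument in Väisälä (2003). Fix $u,v$ and define
$$d(f)=\big|f\big(\tfrac{u+v}2\big)-\tfrac{f(u)+f(v)}2\big|.$$
Set $f_0=g$ and $f_{k+1}(\xi)=f_k^{-1}(f_k(u)+f_k(v)-f_k(\xi))$. Then $\operatorname{dist}(f_k)\le2^k\eta$, and $f_{k+1}$ swaps $u$ and $v$. Consequently $d(f_{k+1})\ge2e^{-2^k\eta}d(f_k)$, so
$$2^ke^{-2^k\eta}d(g)\le d(f_k)\le e^{2^k\eta}|u-v|/2.$$
Choosing $2^k\eta\in(1/2,1]$ gives $d(g)\le e^2\eta|u-v|$.

Let $M$ be the largest deviation of $g$ from its affine interpolant on $[u,v]$. Every point of this segment is the midpoint of an endpoint and another point of the segment. Hence $M\le M/2+e^2\eta|u-v|$, which proves the first claim. The second follows by applying the midpoint bound to both diagonals of a parallelogram. ∎

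*Proof of Lemma B.2.* Translate and rescale so that $z=g(z)=0$ and $x=u$ is a unit vector. Put $b(r)=g(ru)/r$, $K=\lfloor\frac14\log(1/\eta)\rfloor$ and $r_0=e^{-K}\ge\eta^{1/4}$. Lemma B.1 gives $\angle(b(r),b(1))=O(\eta^{3/4})$ for $r\in[r_0,1]$. It suffices to prove
$$\angle(b(r_0),b(1))\le2K\eta+O(\eta).\tag{8}$$
Indeed, $[\rho,1]$ splits into at most $\log(1/\rho)/K$ intervals of ratio $e^K$ and one shorter interval. Our estimates apply to each after rescaling.

Let $\nu=b(1)/|b(1)|$, and choose a unit vector $\nu'\perp\nu$ with $b(r_0)\in\operatorname{span}(\nu,\nu')$. The point $g^{-1}(\nu')$ has norm $1+O(\eta)$ and distance $\sqrt2+O(\eta)$ from $u$. So some unit vector $u'\perp u$ satisfies $g(u')=\nu'+O(\eta)$.

By Lemma B.1, on the disc of radius $r$ in $\operatorname{span}(u,u')$, the map $g$ is within $O(\eta r)$ of the linear map that agrees with it at $ru$ and $ru'$. Identify both planes with $\mathbb C$ using these bases. On the unit disc we can then write
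$$g(\zeta)=\zeta+V(\zeta)+W(\zeta),$$
where $V$ lies in the target plane, $W$ is orthogonal to it, and both are $O(\eta)$. Expanding squared distances gives
$$|\langle\zeta-\zeta',V(\zeta)-V(\zeta')\rangle|\le\eta|\zeta-\zeta'|^2+O(\eta^2).\tag{9}$$

Let $\omega(r)$ be the mean of $\operatorname{Im}(V(\zeta)/\zeta)$ over $|\zeta|=r$. Then $\omega(1)=O(\eta)$. We test (9) on two mirror-image families of chords, as in Michell's (1904) spiral truss. Take $\zeta=re^{i\varphi}$ and $\zeta'=re^se^{i(\varphi\pm\psi)}$ with $r_0\le r<re^s\le1$. Averaging over $\varphi$ and subtracting the two signs gives
$$|\omega(re^s)-\omega(r)|\sin\psi\le2\eta(\cosh s-\cos\psi)+O(\eta^2/r_0^2).$$
Choose $s=1/K$ and $\cos\psi=1/\cosh s$, so that $\sin\psi=\tanh s$. Each increment of $\omega$ is then at most $2\eta\sinh(1/K)+O(K\eta^{3/2})$. Summing $K^2$ increments yields
$$|\omega(r_0)|\le2K\eta+O(\eta).$$

On the disc of radius $r_0$ we have $V(\zeta)=B\zeta+O(\eta r_0)$ for a real $2\times2$ matrix $B$. Inequality (9) with $\zeta'=0$ gives $B+B^\top=O(\eta)$. Therefore
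$$\langle b(r_0),\nu'\rangle=B_{21}+O(\eta)=\tfrac12(B_{21}-B_{12})+O(\eta)=\omega(r_0)+O(\eta).$$
Since $|b(r_0)|=1+O(\eta)$, the sine of the angle in (8) is at most $2K\eta+O(\eta)$. That angle is $O(\eta^{3/4})$, so it exceeds its sine by $O(\eta^{9/4})$. This proves (8). ∎

## Appendix C. Proof of Proposition 4.1

Call a segment *clean* if $J_g$ has exactly $D$ nonzeros at each of its points. Let $\varepsilon_1$ and $\varepsilon_2$ be the probabilities that $[x^1,x]$ and $[x,x']$, respectively, are not clean. Then $\varepsilon_1+\varepsilon_2\le\varepsilon<1$.

Along a clean segment, $J_g$ has one nonzero in each row and column. By continuity, their positions and signs are constant. Some segment from $x^1$ is clean, so row $i$ of $J_g(x^1)$ has a single nonzero. Suppose it lies in column $j$ and has sign $s$. Write $F_j^+=F_j$ and $F_j^-=1-F_j$.

If $[x^1,x]$ is clean, then $g_i(x)-y^1_i$ has the sign of $s(x_j-x_j^1)$. Since $g_\#p_x=p_y$,
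$$|G_i(y^1_i)-F_j^s(x_j^1)|\le\varepsilon_1<\Delta.$$
For the column $j^\star$ and sign $s^\star$ of the true map, $G_i(y_i^1)=F_{j^\star}^{s^\star}(x^1_{j^\star})$. The definition of $\Delta$ forces $(j,s)=(j^\star,s^\star)$.

Now fix $x$ with $[x^1,x]$ clean. Then $J_g(x)$ also has the true signed pattern. Repeating the comparison with $x$ in place of $x^1$ gives, for every $i$,
$$|G_i(g_i(x))-G_i(g_i^\star(x))|\le\Pr_{x'}\big([x,x']\text{ is not clean}\big).$$
For all other $x$, the left side is at most $1$. Taking the maximum over $i$ and averaging gives the bound $\varepsilon_1+\varepsilon_2$.

For independent coordinates, the variables $U_j=F_j(x_j^1)$ are independent and uniform. Each event $|2U_j-1|\le\varepsilon$ has probability at most $\varepsilon$. For $j<k$, each of $|U_j-U_k|\le\varepsilon$ and $|U_j+U_k-1|\le\varepsilon$ has probability at most $2\varepsilon$. A union bound gives $\Pr(\Delta\le\varepsilon)\le2D^2\varepsilon$. ∎
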